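\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\hg}{\widehat{\mathcal{G}}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Inc}{\mathrm{Inc}}

\title{Discrete Max-Linear Bayesian Networks with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
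Hollering and Sullivant showed that a fully observed discrete max-linear Bayesian network without edge weights is, in cumulative coordinates, a toric variety defined by quadrics. We prove that the model stays toric for arbitrary monotone edge weights and an arbitrary set of hidden vertices, and we describe it completely by equations and inequalities. Its ideal has a quadratic Gr\"obner basis whenever no edge leaving a hidden vertex with two or more children lies on an undirected cycle. This covers all fully observed networks and all margins of polytrees. When the hidden vertices are sources, we determine exactly which patterns of confounding guarantee quadrics. In general, the degree of the generators for a fixed graph is at most exponential in the number of states, and exponential growth occurs.
\end{abstract}

\maketitle

\section{Introduction}
Max-linear Bayesian networks were proposed in \cite{GK18} as models for the spread of extreme events along a directed acyclic graph (DAG) $\cd=(V,E)$. In the discrete version of Hollering and Sullivant \cite{HS21}, each vertex carries an independent innovation $Z_i$ with values in $\{0,\ldots,k-1\}$, and the random vector $X$ solves
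\[
X_i=\bigvee_{j\in\pa(i)}X_j\vee Z_i .
\]
Their main theorem \cite[Theorem 4.3]{HS21} says that in the coordinates $q_g=P(X\le g)$ the homogeneous vanishing ideal of the model is toric, with the Hibi quadrics $q_gq_{g'}-q_{g\wedge g'}q_{g\vee g'}$ as generators. The case $k=2$ is the theorem of Beerenwinkel, Eriksson, and Sturmfels on conjunctive Bayesian networks \cite{BES07}. Hibi ideals have since been found in other statistical models built on lattices \cite{CMSW21, KS24}.

The theorem of \cite{HS21} assumes that every vertex is observed and that the edges have no weights. In this paper we remove both assumptions. Hidden variables usually make a Bayesian network much harder to describe, and no general description of the resulting inequalities is available \cite{Ev18}. For discrete max-linear networks we prove the following.
\begin{enumerate}
\item Every margin of every weighted network is toric in cumulative coordinates, and it has an explicit description by binomial equations and inequalities (Theorems \ref{thm:toric} and \ref{thm:implicit}).
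\item The ideal has a quadratic Gr\"obner basis if every edge leaving a hidden vertex with at least two children is a bridge (Theorem \ref{thm:main}). The setting of \cite{HS21} is the case of no weights and no hidden vertices.
\item When the hidden vertices are sources, this is the weakest sufficient condition that depends only on how they are attached to the components of the observed graph (Theorem \ref{thm:pattern}). One hidden vertex can already force a generator of degree $k$.
\item For a fixed graph the generators have degree $2^{O(k)}$, and one fixed unweighted graph requires degree $2^{k-3}-1$ (Theorem \ref{thm:exp}).
\end{enumerate}
The example behind (3) also gives a negative answer to a question of Draisma, Eggermont, Krone, and Leykin \cite[Remark 6.3]{DEKL15} on equivariant toric ideals.

Several of our tools come from earlier work. Product formulas for cumulative probabilities are familiar from noisy-OR networks \cite{He89} and cumulative distribution networks \cite{HF11}, and M\"obius inversion of their logarithms is classical for infinitely divisible random sets \cite{Ma75}. We use toric fiber products \cite{Su07} and Sturmfels' sorting argument \cite[Chapter 14]{St96}. The network consisting of one hidden vertex and its two children gives a two-way change-point model, for which quadratic generators are known \cite{AH16, OT11}. For binary networks with hidden sources and no edges between observed vertices, our condition is Berge-acyclicity of a hypergraph, whose polyhedral consequences are studied in \cite{DK18}. Our lower bounds follow the standard strategy of forcing a fiber into a small face, as in \cite{DO06}.

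Section 2 collects background on graphs and toric ideals. Section 3 introduces the model and gives its parametric and implicit descriptions. Section 4 constructs the quadratic Gr\"obner bases, and Section 5 treats networks that need generators of high degree.

\section{Preliminaries}
In this section we fix notation and recall two sources of quadratic Gr\"obner bases. We refer to \cite{RS12} for lattices and to \cite{St96} for toric ideals.

\subsection{Graphs and Lattices}
We write $\pa(i)$ and $\ch(i)$ for the parents and children of a vertex $i$ of a DAG. A \emph{source} has no parents and a \emph{sink} has no children. Cycles and connected components always refer to the underlying undirected graph. An edge is a \emph{bridge} if it lies on no cycle, and a connected DAG whose edges are all bridges is a \emph{polytree}.

Products of chains are ordered coordinatewise. A \emph{sublattice} of such a product is a subset closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. An order-preserving map between chains preserves both operations. Hence, for such a map $u$, each of the conditions $x_j\le u(x_i)$ and $x_j=u(x_i)$ defines a sublattice.

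\subsection{Toric Ideals and Tables}
Let $W$ be a nonempty finite set and let $R\subset\nn^W$ be finite, where $\nn=\{0,1,\ldots\}$. We denote by $I_R$ the kernel of the map
\begin{equation}\label{eqn:monomialMap}
\rr[q_x:x\in R]\to\rr[w_{v,r}:v\in W,\ r\in\nn],\qquad q_x\mapsto\prod_{v\in W}w_{v,x_v}.
\end{equation}
We view a monomial $q_{x^1}\cdots q_{x^d}$ as a table with unordered \emph{rows} $x^1,\ldots,x^d$ and with \emph{columns} indexed by $W$. Two monomials have the same image exactly when each column contains the same multiset of entries in both tables. We then say that they lie in the same \emph{fiber}. The differences of such pairs span $I_R$. Appending a column that is a function of an existing column does not change the fibers.

Given a term order, call a monomial \emph{reduced} if each of its divisors of degree two is the least element of its own fiber. The least element of every fiber is reduced. So the quadratic binomials in $I_R$ form a Gr\"obner basis if and only if each fiber contains only one reduced monomial. We call $R$ \emph{quadratic} if this holds for some term order.

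We specify term orders by listing comparisons to be made in turn. Degrees are always compared first, and any ties left at the end are broken by an arbitrary term order. The weight of a table is the sum of the weights of its rows, and a table of lower weight is smaller. The next two lemmas are known, and we include short proofs in this language.

\begin{lemma}[Hibi \cite{TH87}]\label{lem:hibi}
Every finite sublattice $R$ of $\nn^W$ is quadratic, and $I_R$ is generated by the binomials $q_xq_y-q_{x\wedge y}q_{x\vee y}$.
\end{lemma}
\begin{proof}
Give $x$ the weight $-(\sum_v x_v)^2$. Replacing incomparable rows by their meet and join preserves the fiber and lowers the weight. These replacements therefore bring any table to one whose rows form a chain, and a reduced table already has this form. A fiber contains only one such table, since it is obtained by sorting each column.
\end{proof}

The \emph{gluing} of $R\subset\nn^W$ and $R'\subset\nn^{W'}$ is the set of vectors in $\nn^{W\cup W'}$ whose restrictions lie in $R$ and $R'$. The following is a case of \cite[Theorem 2.9]{Su07}.

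\begin{lemma}[Sullivant]\label{lem:glue}
If $R$ and $R'$ are quadratic and $|W\cap W'|\le1$, then their gluing is quadratic.
\end{lemma}
\begin{proof}
Write rows of the gluing as pairs $(x,x')$, and choose injections $\iota:R\to\nn$ and $\iota':R'\to\nn$. Compare tables by their restrictions to $W$ and then by their restrictions to $W'$, using the given term orders, and then by the weight $-\iota(x)\iota'(x')$.

Suppose that $(x,x')$ and $(y,y')$ are rows of a table and that $q_{\tilde x}q_{\tilde y}$ is smaller than $q_xq_y$ and in the same fiber. After possibly exchanging $\tilde x$ and $\tilde y$, they agree with $x$ and $y$ respectively on $W\cap W'$. The rows $(\tilde x,x')$ and $(\tilde y,y')$ then show that the table is not reduced. The same argument applies to $R'$. So both restrictions of a reduced table are reduced, and they are determined by its fiber.

Now take two rows that agree on $W\cap W'$ and satisfy $\iota(x)<\iota(y)$ and $\iota'(x')>\iota'(y')$. Exchanging $x'$ and $y'$ keeps both restrictions and lowers the weight. Thus in a reduced table the rows of the two restrictions with a given value on $W\cap W'$ are paired in increasing order. This determines the table.
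\end{proof}

\section{Weighted Networks with Hidden Variables}
In this section we define the model, show that it is toric, and determine which distributions belong to it.

A \emph{network} $\cn$ consists of a DAG $\cd=(V,E)$ together with the following fixed data:
\begin{itemize}
\item a chain $C_v=\{0,\ldots,k_v-1\}$ for each vertex $v$;
\item an order-preserving map $f_{ij}:C_j\to C_i$ with $f_{ij}(0)=0$ for each edge $j\to i$, called its \emph{edge weight};
\item a partition of $V$ into a nonempty set $O$ of \emph{observed} vertices and a set $H$ of \emph{hidden} vertices.
\end{itemize}
For example, $f_{ij}(x)=\min(\lfloor c_{ij}x\rfloor,k_i-1)$ is a discrete form of multiplication by a coefficient $c_{ij}\ge0$. Given independent innovations $Z_v$ with values in $C_v$, we define $X$ by
\begin{equation}\label{eqn:struct}
X_i=\bigvee_{j\in\pa(i)}f_{ij}(X_j)\vee Z_i,\qquad i\in V.
\end{equation}
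The \emph{marginal model} $\cm_\cn$ is the set of distributions of $X_O=(X_v)_{v\in O}$ obtained as the distributions of the $Z_v$ vary. In the \emph{unweighted $k$-state} network on $(\cd,H)$, all $k_v$ equal $k$ and all $f_{ij}$ are the identity. Taking also $H=\emptyset$ gives the model of \cite{HS21}.

For an edge $j\to i$ put $u_{ij}(b)=\max\{a\in C_j:f_{ij}(a)\le b\}$. This map $C_i\to C_j$ is order-preserving, and $f_{ij}(a)\le b$ if and only if $a\le u_{ij}(b)$. For $x\in\prod_vC_v$ let
\[
M_j(x)=\min_{i\in\ch(j)}u_{ij}(x_i),
\]
with $M_j(x)=k_j-1$ when $j$ is a sink. Define
\begin{align*}
\cl&=\{x: x_j\le M_j(x)\text{ for all }j\in V\},\\
\hg&=\{x\in\cl: x_j=M_j(x)\text{ for all }j\in H\}.
\end{align*}
Thus $\cl$ is the sublattice of vectors with $f_{ij}(x_j)\le x_i$ along every edge. Let $X(z)$ be the solution of Equation \ref{eqn:struct} when $Z=z$. Induction along a topological order shows that $X(z)$ is the least element of $\cl$ above $z$. So the state space of $X$ is $\cl$, and the state space of $X_O$ is the projection $\cg$ of $\cl$ to the observed coordinates, which is again a sublattice.

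For $g\in\cg$, define the \emph{completion} $\hat g$ in reverse topological order by $\hat g_j=g_j$ for $j\in O$ and $\hat g_j=M_j(\hat g)$ for $j\in H$.

\begin{lemma}\label{lem:completion}
The map $g\mapsto\hat g$ is an order-preserving bijection from $\cg$ to $\hg$. For all $z$ and all $g\in\cg$, we have $X(z)_O\le g$ if and only if $z\le\hat g$.
\end{lemma}
\begin{proof}
Let $x\in\cl$ satisfy $x_O\le g$. Then $x\le\hat g$ by induction in reverse topological order, since $x_j\le M_j(x)\le M_j(\hat g)=\hat g_j$ for $j\in H$. Choosing $x\in\cl$ with $x_O=g$, we also get $\hat g_j=x_j\le M_j(x)\le M_j(\hat g)$ for $j\in O$. Hence $\hat g\in\hg$, and $\hat g$ is the greatest element of $\cl$ whose observed part is at most $g$. In particular the map is order-preserving. It is bijective because each element of $\hg$ is the completion of its observed part. Finally, $X(z)_O\le g$ is equivalent to $X(z)\le\hat g$, and this is equivalent to $z\le\hat g$ by the minimality of $X(z)$.
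\end{proof}

Let $I_\cn\subset\rr[p_g:g\in\cg]$ be the ideal generated by the homogeneous polynomials that vanish on $\cm_\cn$. As in \cite{BES07, HS21}, we use the unitriangular change of coordinates
\[
q_g=\sum_{c\in\cg,\ c\le g}p_c .
\]
We identify the variables $q_g$ and $q_{\hat g}$, and we put $\alpha^{(v)}_r=P(Z_v\le r)$.

\begin{thm}\label{thm:toric}
For every network $\cn$, the marginal model is parameterized by
\begin{equation}\label{eqn:param}
q_g=\prod_{v\in V}\alpha^{(v)}_{\hat g_v},
\end{equation}
and in these coordinates $I_\cn$ is the toric ideal $I_{\hg}$.
\end{thm}
\begin{proof}
Lemma \ref{lem:completion} gives $q_g=P(Z\le\hat g)$, and Equation \ref{eqn:param} follows by independence. Let $F$ be a homogeneous polynomial in the $q_g$. Its image under the map \eqref{eqn:monomialMap} is homogeneous in each group of variables $(w_{v,r})_{r\in C_v}$. So this image is zero if and only if it vanishes on the affine space where all $w_{v,k_v-1}=1$. The tuples of distribution functions $(\alpha^{(v)})_v$ have nonempty interior in that space. Hence $F$ vanishes on $\cm_\cn$ if and only if $F\in I_{\hg}$.
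\end{proof}

The ideal only sees the Zariski closure, but the model itself can also be described. For $v\in V$ and $1\le r<k_v$, let $e(v,r)\in\cg$ be the value of $X_O$ when $Z_v=r$ and all other innovations are zero. By Lemma \ref{lem:completion},
\begin{equation}\label{eqn:shock}
e(v,r)\le g\iff r\le\hat g_v .
\end{equation}
For $b\in\cg$, let $A_b$ be the set of elements other than $b$ of the form $b\vee e(v,r)$. Let $\mu$ be the M\"obius function of $\cg$.

\begin{thm}\label{thm:implicit}
A probability distribution $p$ on $\cg$ belongs to $\cm_\cn$ if and only if its support has a least element $b$ and the numbers
\[
\kappa_g=\prod_{b\le c\le g}q_c^{\,\mu(c,g)}
\]
satisfy $\kappa_g\ge1$ for $g\in A_b$ and $\kappa_g=1$ for all other $g>b$. After clearing denominators, each of these conditions is a binomial equation or inequality of degree at most $2^{|O|-1}$.
\end{thm}
\begin{proof}
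If $p_b>0$, then by M\"obius inversion the $\kappa_g$ are the unique positive numbers with $q_g=\prod_{b\le c\le g}\kappa_c$ for all $g\ge b$.

Let $p\in\cm_\cn$, and let $z_v$ be the least value that $Z_v$ takes with positive probability. Since $X(\cdot)$ is order-preserving, $b=X(z)_O$ is the least element of the support of $p$. As $q_b>0$, the ratios $\lambda_{v,r}=\alpha^{(v)}_r/\alpha^{(v)}_{r-1}\ge1$ are defined for $r>\hat b_v$. For $g\ge b$, Equation \ref{eqn:param} gives
\[
q_g=q_b\prod_{v\in V}\ \prod_{\hat b_v<r\le\hat g_v}\lambda_{v,r}.
\]
By \eqref{eqn:shock}, the condition $\hat b_v<r\le\hat g_v$ says that $b<b\vee e(v,r)\le g$. Uniqueness now gives
\begin{equation}\label{eqn:kappa}
\kappa_g=\prod_{(v,r)\,:\,b\vee e(v,r)=g}\lambda_{v,r}\qquad\text{for }g>b,
\end{equation}
so the conditions are necessary.

If the conditions hold, we can choose $\lambda_{v,r}\ge1$ for $r>\hat b_v$ so that \eqref{eqn:kappa} holds, because each $\lambda_{v,r}$ occurs in only one of the products. Set $\alpha^{(v)}_r=0$ for $r<\hat b_v$ and $\alpha^{(v)}_r=\prod_{s>r}\lambda_{v,s}^{-1}$ otherwise. These are distribution functions. The resulting $p'\in\cm_\cn$ has least support element $X(\hat b)_O=b$, and $q'_g/q'_b=q_g/q_b$ for $g\ge b$. At the top of $\cg$ both $q$ and $q'$ equal one, so $q'_b=q_b$. Both vanish for $g\not\ge b$, and hence $p'=p$.

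In a distributive lattice, $\mu(c,g)$ is $(-1)^j$ if $c$ is the meet of $j\ge0$ distinct elements covered by $g$, and is zero otherwise \cite[Section 3.9]{RS12}. If $g$ covers $m$ elements of $[b,g]$, the condition on $\kappa_g$ therefore has degree $2^{m-1}$. Any two of these elements have join $g$, so they differ from $g$ in disjoint sets of coordinates. Thus $m\le|O|$.
\end{proof}

\begin{ex}\label{ex:fork}
Take the unweighted $3$-state network $1\leftarrow h\to2$ with $h$ hidden. Then $\cg=\{0,1,2\}^2$ and $q_{ij}=\alpha^{(1)}_i\alpha^{(2)}_j\alpha^{(h)}_{\min(i,j)}$. The set $A_{00}$ consists of $(r,0)$, $(0,r)$, and $(r,r)$ for $r=1,2$. A distribution with $p_{00}>0$ lies in the model exactly when
\begin{align*}
q_{01}q_{12}&=q_{02}q_{11}, & q_{00}q_{11}&\ge q_{01}q_{10},\\
q_{10}q_{21}&=q_{20}q_{11}, & q_{11}q_{22}&\ge q_{12}q_{21}.
\end{align*}
The conditions at $(r,0)$ and $(0,r)$ hold for every distribution.
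\end{ex}

\section{Algebraic Structure of the Marginal Model}
In this section we construct quadratic Gr\"obner bases for $I_\cn$. Call a hidden vertex \emph{branching} if it has at least two children. In the presence of such a vertex, $\hg$ need not be closed under joins and Hibi's relations can fail. Most of the work goes into the single equation $x_h=M_h(x)$ at a branching vertex. We start with a special case of the sorting argument in \cite[Chapter 14]{St96}.

\begin{lemma}\label{lem:sort}
The set $\{0,1\}^m\setminus\{0\}$ is quadratic.
\end{lemma}
\begin{proof}
Put $\sigma_c(x)=x_1+\cdots+x_c$ for $0\le c\le m$, and give $x$ the weight $\sum_{a<b}(\sigma_b(x)-\sigma_a(x))^2$. For rows $x$ and $y$, define $x^+$ and $x^-$ by letting $\sigma(x^+)$ and $\sigma(x^-)$ be the upward and downward roundings of $(\sigma(x)+\sigma(y))/2$. On any interval of coordinates, the sums of $x^+$ and $x^-$ differ by at most one and have the same total as the sums of $x$ and $y$. They therefore lie between the sums of $x$ and $y$. Applying this to singletons and to the full interval shows that $x^+$ and $x^-$ are nonzero $0$-$1$ vectors and that $q_{x^+}q_{x^-}$ lies in the fiber of $q_xq_y$. Its weight is strictly lower unless the sums of $x$ and $y$ differ by at most one on every interval.

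Since $\sigma_0=0$, it follows that for two rows of a reduced table the entries of $\sigma(x)-\sigma(y)$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. The rows can then be listed so that each $\sigma_c$ is weakly increasing and varies by at most one. Such a sequence is determined by its length and its sum, which depend only on the fiber.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $u_c:C_c\to C_0$, for $1\le c\le m$, be order-preserving maps of finite chains. Then the set
\[
R=\{(y,x_1,\ldots,x_m): y=\min_c u_c(x_c)\}
\]
is quadratic.
\end{lemma}
\begin{proof}
Call $y$ the \emph{level} of a row, and let $R_r$ be the set of rows of level $r$. Put $B_{c,r}=\{a\in C_c:u_c(a)\ge r\}$. Apart from its constant column, $R_r$ consists of the vectors $x\in\prod_cB_{c,r}$ with $u_c(x_c)=r$ for at least one $c$. Append columns $\epsilon_c$ equal to $1$ if $u_c(x_c)=r$ and to $0$ otherwise. The resulting set is obtained from $\{0,1\}^m\setminus\{0\}$ by gluing, along each column $\epsilon_c$, the graph of a function on $B_{c,r}$. Such a graph has zero toric ideal. By Lemmas \ref{lem:glue} and \ref{lem:sort}, the set $R_r$ is quadratic for some term order $\prec_r$.

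Give the row $(y,x)$ the weight $y\sum_cx_c$. Compare tables by weight, then by their rows of level $0$ using $\prec_0$, then by their rows of level $1$ using $\prec_1$, and so on. We claim that any two rows $(y,x)$ and $(y',x')$ of a reduced table satisfy
\begin{equation}\label{eqn:nested}
y<y'\le u_c(x_c)\quad\Longrightarrow\quad x'_c\le x_c .
\end{equation}
Suppose instead that $y<y'\le u_c(x_c)$ and $x_c<x'_c$, and exchange these two entries. The first row keeps its level, because its minimum was attained in a column other than $c$ and its entry in column $c$ has grown. The second row keeps its level, because $y'\le u_c(x_c)\le u_c(x'_c)$. So both new rows lie in $R$. The weight has dropped by $(y'-y)(x'_c-x_c)>0$, which proves the claim.

We now recover a reduced table from its fiber. The first column gives the number $d_r$ of rows of level $r$. Suppose that we know the multiset of entries of column $c$ at each level above $r$, and remove these entries from the column. The entries at level $r$ lie in $B_{c,r}$. By \eqref{eqn:nested}, none of them exceeds an entry from a lower level that lies in $B_{c,r}$. They are therefore the $d_r$ smallest remaining entries in $B_{c,r}$. By downward induction on $r$, the fiber of the whole table determines the fiber of its subtable of level $r$, for every $r$.

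The weight is constant on each fiber of $R_r$. So the subtable of level $r$ of a reduced table is reduced for $\prec_r$, and it is determined by its fiber. This determines the whole table.
\end{proof}

Our main theorem follows by assembling these pieces.

\begin{thm}\label{thm:main}
Let $\cn$ be a network, with any numbers of states and any edge weights, in which every edge leaving a branching hidden vertex is a bridge. Then the binomials
\[
q_xq_y-q_{x'}q_{y'},\qquad x,y,x',y'\in\hg,\quad \{x_v,y_v\}=\{x'_v,y'_v\}\text{ for all }v\in V,
\]
form a Gr\"obner basis of $I_\cn$ for some term order, and the initial ideal is squarefree. The coordinate ring $\rr[p_g]/I_\cn$ is normal, Cohen--Macaulay, and Koszul. In particular, this holds for every fully observed network and for every polytree with any set of hidden vertices.
\end{thm}
\begin{proof}
By Theorem \ref{thm:toric}, the listed binomials are the quadratic binomials of $I_\cn=I_{\hg}$, so we must show that $\hg$ is quadratic. The definition of $\hg$ makes sense for any $H\subseteq V$, and we argue in this generality by induction on the number of branching hidden vertices.

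If there are none, then $\hg$ is defined by conditions of the forms $x_j\le u_{ij}(x_i)$, $x_j=u_{ij}(x_i)$, and $x_j=k_j-1$. It is a sublattice, and Lemma \ref{lem:hibi} applies.

Otherwise, let $h$ be a branching hidden vertex. Delete the edges leaving $h$ and declare $h$ observed. This removes the condition $x_h=M_h(x)$ and leaves all other defining conditions of $\hg$ unchanged. Each connected component of the new graph satisfies the hypothesis and has fewer branching hidden vertices, so it defines a quadratic set. Since the deleted edges were bridges, each component contains at most one vertex of $\{h\}\cup\ch(h)$. The solutions of $x_h=M_h(x)$ in these coordinates form a quadratic set by Lemma \ref{lem:gate}. Gluing the sets of the components to it, one at a time, produces $\hg$, and each gluing is along at most one coordinate. So $\hg$ is quadratic by Lemma \ref{lem:glue}.

A square $q_x^2$ is alone in its fiber, so the initial ideal is squarefree. A homogeneous toric ideal with a squarefree initial ideal defines a normal ring \cite[Proposition 13.15]{St96}, and normal toric rings are Cohen--Macaulay \cite{Ho72}. A quadratic Gr\"obner basis implies the Koszul property \cite{Fr99}.
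\end{proof}

\begin{rmk}
When $H=\emptyset$ we have $\hg=\cg$, and Lemma \ref{lem:hibi} shows that the Hibi relations generate $I_\cn$ for all edge weights. Identity weights give the generators in \cite[Theorem 4.3]{HS21}. An unweighted model depends only on the transitive closure of $\cd$, so for such a model it suffices to check the hypothesis of Theorem \ref{thm:main} on the Hasse diagram.
\end{rmk}

\begin{ex}
Consider the graph of Example \ref{ex:fork} with $k$ states. For $i<i'$ and $j<j'$, the minor $q_{ij}q_{i'j'}-q_{ij'}q_{i'j}$ preserves the hidden column exactly when $i'\le j$ or $j'\le i$. So $I_\cn$ is generated by the $2\times2$ minors of $(q_{ij})$ that lie weakly above or weakly below the diagonal, in agreement with \cite{OT11}.
\end{ex}

\begin{ex}
Let $k=2$, and take the unweighted network with one hidden vertex and its three observed children. Then $q_{110}q_{001}-q_{100}q_{011}$ lies in $I_\cn$. The Hibi relation $q_{110}q_{001}-q_{000}q_{111}$ does not, because the hidden coordinate equals one only at the state $111$.
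\end{ex}

\section{Generators of High Degree}
In this section we show what can happen when hidden vertices lie on cycles. Let $\beta(I)$ be the least $d$ such that the homogeneous ideal $I$ is generated in degrees at most $d$. This number is invariant under linear changes of coordinates, so the lower bounds below hold in all linear coordinates. We write $I^{(k)}_{\cd,H}$ for the ideal of the unweighted $k$-state network.

A function of a row is \emph{additive} if it has the form $F(x)=\sum_v\phi_v(x_v)$ for arbitrary real functions $\phi_v$.

\begin{lemma}\label{lem:fiber}
Let $\mm$ and $\mm'$ be monomials of degree $d$ in the same fiber of $R$.
\begin{enumerate}
\item[(a)] If an additive function vanishes on the rows of $\mm$ and is nonnegative on the rows of $\mm'$, then it vanishes on the rows of $\mm'$.
\item[(b)] Suppose that the fiber splits into two classes, containing $\mm$ and $\mm'$ respectively, and that monomials in different classes never share a variable. Then $I_R$ has a minimal generator of degree $d$.
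\end{enumerate}
\end{lemma}
\begin{proof}
The sum of an additive function over the rows of a table is constant on the fiber, which gives (a). For (b), consider the ideal generated by the elements of $I_R$ of degree less than $d$. Its part of degree $d$ is spanned by differences of monomials that lie in a common fiber and share a variable. The linear functional that adds the coefficients of the monomials in the first class vanishes on these differences, but not on $\mm-\mm'$.
\end{proof}

In the constructions below, the name of a vertex also denotes the corresponding coordinate of a row.

\subsection{Patterns of Confounding}
Let $\cd_1$ have observed vertices $s,t,a,b,v_0,v_1,v_2$, with edges $s\to v\to t$ for each $v\in\{a,b,v_0,v_1,v_2\}$, and one hidden source $h$ with children $a$ and $b$.

\begin{prop}\label{prop:oneHidden}
For every $k\ge4$, the ideal $I^{(k)}_{\cd_1,\{h\}}$ has a minimal generator of degree $k$.
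\end{prop}
\begin{proof}
For $c\in\{0,1,2\}$, let $\lceil\cdot\rceil_c$ and $\lfloor\cdot\rfloor_c$ denote rounding up and down to an integer congruent to $c$ modulo $3$. For $i,j\in\{0,\ldots,k-1\}$ with $|i-j|\le2$, let $\rho(i,j)\in\hg$ be the row
\[
a=i,\quad b=j,\quad s=h=\min(i,j),\quad t=\max(i,j),\quad v_c=\min(t,\lceil s\rceil_c).
\]
The edges $\{0,1\}$, $\{k-2,k-1\}$, and $\{i,i+2\}$ for $0\le i\le k-3$ form a cycle $T$ through all of $0,\ldots,k-1$. Let $\pi$ be a cyclic permutation that traverses $T$, and put
\[
\mm=\prod_iq_{\rho(i,\pi(i))},\qquad \mm'=\prod_iq_{\rho(\pi(i),i)}.
\]
Columns $a$ and $b$ contain each value once in both tables, and the other coordinates of $\rho(i,j)$ are symmetric in $i$ and $j$. So $\mm$ and $\mm'$ lie in the same fiber.

The additive functions $\lceil v_c\rceil_c-\lceil s\rceil_c$ and $\lfloor t\rfloor_c-\lfloor v_c\rfloor_c$ are nonnegative on $\hg$. They vanish on each $\rho(i,j)$. Indeed, if $[s,t]$ contains an integer congruent to $c$, then that integer is unique and equals $v_c$, and otherwise both roundings are constant on $[s,t]$. By Lemma \ref{lem:fiber}(a), every row of every table in the fiber satisfies
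\[
\lfloor t\rfloor_c=\lfloor v_c\rfloor_c\le\lceil v_c\rceil_c=\lceil s\rceil_c .
\]
Taking $c\equiv s$ gives $t\le s+2$, and hence $|a-b|\le2$.

Columns $a$ and $b$ of a table in the fiber thus define a permutation $\sigma$ with $|\sigma(i)-i|\le2$. Form the multigraph with edges $\{i,\sigma(i)\}$. Every vertex has degree two, where a loop counts twice. By column $h$, the smaller ends of the edges are $0,0,1,2,\ldots,k-2$. In particular, each vertex $r\le k-2$ is joined to smaller vertices by at most one edge.

The two edges at $0$ are not loops, and they are not parallel because $k\ge4$. So they are $\{0,1\}$ and $\{0,2\}$. Now let $1\le r\le k-2$, and suppose that the edges with smaller end below $r$ are $\{0,1\}$ and $\{i,i+2\}$ for $i<r$. Both $r$ and $r+1$ already lie on one of these. So the edge with smaller end $r$ is not a loop, and it can be $\{r,r+1\}$ only if $r=k-2$. By induction the multigraph is $T$, and so $\sigma=\pi$ or $\sigma=\pi^{-1}$. Since $\pi(i)\ne\pi^{-1}(i)$ for all $i$, tables of the two kinds have no common row, and Lemma \ref{lem:fiber}(b) applies.
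\end{proof}

Suppose that all hidden vertices are sources, so that they represent unobserved common causes. The \emph{pattern} of $(\cd,H)$ is the bipartite multigraph obtained by contracting each connected component of the subgraph induced on $O$ to one observed node. Parallel edges are kept, and two parallel edges count as a cycle.

\begin{thm}\label{thm:pattern}
Let $\Gamma$ be a finite bipartite multigraph with a hidden side and a nonempty observed side. Among networks whose hidden vertices are sources, the following are equivalent.
\begin{enumerate}
\item The multigraph $\Gamma$ is a forest.
\item For every network $\cn$ with pattern $\Gamma$, the ideal $I_\cn$ has a quadratic Gr\"obner basis in the coordinates $q_g$.
\item For every $(\cd,H)$ with pattern $\Gamma$, the degrees $\beta(I^{(k)}_{\cd,H})$ are bounded independently of $k$.
\end{enumerate}
\end{thm}
\begin{proof}
If $\Gamma$ is a forest, then every edge leaving a hidden vertex is a bridge of $\cd$. So (1) implies (2) by Theorem \ref{thm:main}, and (2) clearly implies (3).

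Suppose that $\Gamma$ has a cycle $h_1,W_1,h_2,W_2,\ldots,h_\ell,W_\ell$, where $\ell\ge1$ and the $h_i$ are hidden. Replace $W_1$ by the observed part of $\cd_1$, and write $b_1=b$. Replace $W_i$ by a single vertex $b_i$ for $2\le i\le\ell$, and replace every other observed node by a single vertex as well. Realize the cycle by the edges $h_1\to a$ and $h_1\to b_\ell$, together with $h_i\to b_{i-1}$ and $h_i\to b_i$ for $2\le i\le\ell$. For each remaining edge of $\Gamma$, joining $h$ to $W$ say, add a new observed sink whose parents are $h$ and one of the original vertices of $W$. The resulting DAG has pattern $\Gamma$.

Extend the rows of $\mm$ and $\mm'$ from Proposition \ref{prop:oneHidden} by setting $b_i=h_i=b$ for $i\ge2$ and $h_1=\min(a,b)$, and by setting all other new coordinates to $k-1$. The extended rows lie in $\hg$, and the two tables still share a fiber. In any table of this fiber the constant columns are again equal to $k-1$. So each row has $h_1=\min(a,b_\ell)$ and $h_i=\min(b_{i-1},b_i)$ for $i\ge2$. Applying Lemma \ref{lem:fiber}(a) to $b_{i-1}+b_i-2h_i$ gives $b_1=\cdots=b_\ell$, and thus $h_1=\min(a,b)$. The proof of Proposition \ref{prop:oneHidden} now applies unchanged. It gives $\beta(I^{(k)}_{\cd,H})\ge k$ for $k\ge4$, so (3) fails.
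\end{proof}

\begin{rmk}
Theorem \ref{thm:pattern} classifies patterns. We do not classify the individual networks with quadratic ideals, and some of these have cyclic patterns. For instance, adding the edge $1\to2$ in Example \ref{ex:fork} makes the hidden column a copy of column $1$, which gives a Hibi ideal.
\end{rmk}

Let $\Inc(\nn)$ be the monoid of strictly increasing maps $\nn\to\nn$. Consider monomial maps $\rr[Y]\to\rr[w_{v,r}:v\in V,\ r\in\nn]$, where $V$ is finite and symmetries act on the index $r$. By \cite[Theorem 1.1]{DEKL15}, the kernel is finitely generated up to symmetry if the map is equivariant for the infinite symmetric group and $Y$ has finitely many orbits. Remark 6.3 of that paper leaves open whether this persists with $\Inc(\nn)$ in place of the symmetric group.

\begin{cor}
There is an $\Inc(\nn)$-equivariant monomial map of this form, with $Y$ a finite union of $\Inc(\nn)$-orbits, whose kernel is not generated by finitely many orbits.
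\end{cor}
\begin{proof}
Let $Y$ consist of the variables $q_g$ for all order-preserving maps $g$ from the observed part of $\cd_1$ to $\nn$, with $\Inc(\nn)$ acting on values. Each $g$ lies in the orbit of a map with values in $\{0,\ldots,6\}$. The map $q_g\mapsto\prod_vw_{v,\hat g_v}$ is equivariant, because increasing maps commute with minima. The fiber of a table involves only values that occur in that table. So the fibers in Proposition \ref{prop:oneHidden} give minimal generators of every degree $k\ge4$, whereas finitely many orbits have bounded degree.
\end{proof}

\subsection{Growth with the Number of States}
We finish by determining how fast the degree can grow on a fixed graph.

\begin{thm}\label{thm:exp}
If $\cn$ has $n$ vertices, each with at most $k$ states, then
\[
\beta(I_\cn)\le(nk+1)\,k^n\,n^{nk/2}.
\]
Moreover, there is a DAG $\cd_2$ with $23$ observed vertices and a set $H$ of $16$ hidden sources such that $\beta(I^{(k)}_{\cd_2,H})\ge2^{k-3}-1$ for all $k\ge5$. For this graph the degree is therefore $2^{\Theta(k)}$.
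\end{thm}
\begin{proof}
By \cite[Lemma 4.6 and Theorem 4.7]{St96}, the toric ideal of a $d\times m$ integer matrix of rank $d$ is generated in degrees at most $(d+1)(m-d)\Delta$, where $\Delta$ is the largest absolute value of a maximal minor. Apply this to a maximal independent set of rows of the exponent matrix of \eqref{eqn:monomialMap} for $\hg$. Here $d\le nk$ and $m\le k^n$. Each column is a $0$-$1$ vector with at most $n$ ones, so $\Delta\le n^{d/2}$ by Hadamard's inequality. This proves the upper bound.

\emph{The graph.} Let $J=\{1,2,3,4\}$, and call $J_+=\{1,2\}$ and $J_-=\{3,4\}$ its \emph{halves}. The observed vertices of $\cd_2$ are $t$ and $s_\epsilon,s'_\epsilon,s''_\epsilon,y_{\epsilon j},y'_{\epsilon j}$ for $\epsilon\in\{0,1\}$ and $j\in J$. The edges among them are
\[
t\to s_\epsilon\to s'_\epsilon\to s''_\epsilon,\qquad s_\epsilon\to y_{\epsilon j}\to s''_\epsilon,\qquad y_{\epsilon j}\to y'_{\epsilon j}.
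\]
For each $\epsilon$ there are eight hidden sources \emph{of parity $\epsilon$}. Their sets of children are
\begin{enumerate}
\item[(i)] $\{y_{\epsilon i},y_{\epsilon j}\}$, for $i\in J_+$ and $j\in J_-$;
\item[(ii)] $\{y_{\epsilon j}:j\in K\}\cup\{y'_{1-\epsilon,i}\}$, for a half $K$ and $i\in K$.
\end{enumerate}

\emph{The rows.} Write $k=N+4$ with $N\ge1$. Let $\lceil\cdot\rceil_\epsilon$ now denote rounding up to an integer of parity $\epsilon$. For $\tau\in\nn$ and $A,B\subseteq J$, define the row $\rho(\tau,A,B)$ by
\[
t=\tau,\quad s_\epsilon=\lceil\tau\rceil_\epsilon,\quad s'_\epsilon=s_\epsilon+1,\quad s''_\epsilon=s_\epsilon+2,\quad y'_{\epsilon j}=y_{\epsilon j}+1,
\]
\[
y_{\epsilon j}=\begin{cases}
s_\epsilon+2, & \text{if }\epsilon\equiv\tau\text{ and }j\in A,\text{ or if }\epsilon\not\equiv\tau\text{ and }j\in B,\\
s_\epsilon, & \text{otherwise,}
\end{cases}
\]
with each hidden coordinate equal to the minimum over its children. This row respects all edges. Its entries are at most $k-1$ exactly when $\tau<N$, or when $\tau=N$ and $B=\emptyset$.

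Since $s_{1-\epsilon}+1\ge s_\epsilon$, each hidden coordinate of parity $\epsilon$ in this row is at least $s_\epsilon$. Those of type (i) all attain this bound exactly when neither $A$ nor $B$ meets both halves. For type (ii) with $\epsilon\equiv\tau$, we have $s_\epsilon=\tau$ and $y'_{1-\epsilon,i}\ge\tau+2$, so the bound is attained exactly when $K\not\subseteq A$. For type (ii) with $\epsilon\not\equiv\tau$, we have $s_\epsilon=\tau+1$, and the bound is attained unless $K\subseteq B$ and $i\in A$. So all hidden coordinates attain their bounds if and only if
\begin{equation}\label{eqn:allowed}
|A|\le1,\qquad B\text{ lies in a half},\qquad A\cap B=\emptyset\text{ if }|B|=2.
\end{equation}
Let $R\subset\hg$ consist of the following rows, all of which satisfy \eqref{eqn:allowed}:
\begin{align*}
\rho_{0,\pm}&=\rho(0,\emptyset,J_\pm),\\
\rho_{\tau,j}&=\rho(\tau,\{j\},J_\mp)\qquad(0<\tau<N,\ j\in J_\pm),\\
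\rho_{N,j}&=\rho(N,\{j\},\emptyset)\qquad(j\in J).
\end{align*}

\emph{Fibers stay in $R$.} Take a table that shares a fiber with a table whose rows lie in $R$. We apply Lemma \ref{lem:fiber}(a) five times. At each step, the functions used are additive and vanish on $R$.
\begin{enumerate}
\item Indicator functions of the wrong parity show that $s_\epsilon$, $s''_\epsilon$, and $y_{\epsilon j}$ have parity $\epsilon$ in each row, while $s'_\epsilon$ and $y'_{\epsilon j}$ have the other parity.
\item The functions $s_\epsilon-\lceil t\rceil_\epsilon$, $s'_\epsilon-s_\epsilon-1$, $s''_\epsilon-s'_\epsilon-1$, and $y'_{\epsilon j}-y_{\epsilon j}-1$ are now nonnegative, so they vanish. Since $s_\epsilon\le y_{\epsilon j}\le s''_\epsilon$, each row has the form $\rho(\tau,A,B)$. Here $\tau\le N$, and $B=\emptyset$ if $\tau=N$.
\item For each hidden vertex $h$ of parity $\epsilon$, the function $h-s_\epsilon$ is nonnegative on such rows. So \eqref{eqn:allowed} holds.
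\item The function $\mathbf{1}[y_{0j}\ge2]-\mathbf{1}[s_0\ge2]$ is nonnegative, and it is positive exactly when $\tau=0$ and $j\in A$. So $A=\emptyset$ if $\tau=0$.
\item Put $c(0)=2$, $c(N)=1$, and $c(\tau)=3$ otherwise. The function $c(t)-|A|-|B|$ is now nonnegative, and it is additive because $|A|+|B|=\frac12\sum_{\epsilon,j}(y_{\epsilon j}-s_\epsilon)$. So it vanishes.
\end{enumerate}
These conditions force every row to lie in $R$.

\emph{The relations on $R$.} Two tables with rows in $R$ share a fiber exactly when the difference $\delta\in\zz^R$ of their exponent vectors sums to zero on each set $\{x\in R:x_v\ge r\}$. On $R$, every coordinate other than the $y_{\epsilon j}$ and $y'_{\epsilon j}$ is a function of $t$, and $y'_{\epsilon j}$ is a function of $y_{\epsilon j}$. So only the columns $t$ and $y_{\epsilon j}$ matter.

Column $t$ requires $\delta$ to sum to zero on the rows with any given value of $t$. For $y_{\epsilon j}$ it suffices to take thresholds $r=\tau+2$ with $\tau\equiv\epsilon$. The rows with $y_{\epsilon j}\ge\tau+2$ are those with $t>\tau$, those with $t=\tau$ and $j\in A$, and those with $t=\tau-1$ and $j\in B$. The last two groups are empty unless $1\le\tau\le N$. The remaining conditions are therefore, for $j\in J_\pm$,
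\[
\delta(\rho_{1,j})=-\delta(\rho_{0,\pm}),\qquad
\delta(\rho_{\tau,j})=-\sum_{i\in J_\mp}\delta(\rho_{\tau-1,i})\quad(2\le\tau\le N).
\]
Together with $\delta(\rho_{0,+})+\delta(\rho_{0,-})=0$, these show that $\delta$ is an integer multiple of the vector $\delta_0$ given by
\[
\delta_0(\rho_{0,\pm})=\mp1,\qquad \delta_0(\rho_{\tau,j})=\pm2^{\tau-1}\quad(1\le\tau\le N,\ j\in J_\pm).
\]
Conversely, $\delta_0$ satisfies all the conditions.

Let $\mm$ and $\mm'$ be the monomials given by the positive and negative parts of $\delta_0$. Any table in their fiber has rows in $R$, and its exponent vector differs from that of $\mm$ by an integer multiple of $\delta_0$. Nonnegativity of the exponents leaves only $\mm$ and $\mm'$, and these share no variable. By Lemma \ref{lem:fiber}(b), there is a minimal generator of degree
\[
1+2\sum_{\tau=1}^N2^{\tau-1}=2^{N+1}-1=2^{k-3}-1.\qedhere
\]
\end{proof}

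\begin{thebibliography}{99}

\bibitem{AH16} S. Aoki and T. Hibi. Markov bases for two-way change-point models of ladder determinantal tables. arXiv:1608.08323, 2016.

\bibitem{BES07} N. Beerenwinkel, N. Eriksson, and B. Sturmfels. Conjunctive Bayesian networks. \emph{Bernoulli}, 13(4):893--909, 2007.

\bibitem{CMSW21} P. Caines, F. Mohammadi, E. S\'aenz-de-Cabez\'on, and H. Wynn. Lattice conditional independence models and Hibi ideals. arXiv:2105.14558, 2021.

\bibitem{DO06} J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. \emph{J. Symbolic Comput.}, 41:173--181, 2006.

\bibitem{DK18} A. Del Pia and A. Khajavirad. The multilinear polytope for acyclic hypergraphs. \emph{SIAM J. Optim.}, 28:1049--1076, 2018.

\bibitem{DEKL15} J. Draisma, R. H. Eggermont, R. Krone, and A. Leykin. Noetherianity for infinite-dimensional toric varieties. \emph{Algebra Number Theory}, 9:1857--1880, 2015. Numbering as in arXiv:1306.0828.

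\bibitem{Ev18} R. J. Evans. Margins of discrete Bayesian networks. \emph{Ann. Statist.}, 46(6A):2623--2656, 2018.

\bibitem{Fr99} R. Fr\"oberg. Koszul algebras. In \emph{Advances in Commutative Ring Theory}. Dekker, 1999.

\bibitem{GK18} N. Gissibl and C. Kl\"uppelberg. Max-linear models on directed acyclic graphs. \emph{Bernoulli}, 24:2693--2720, 2018.

\bibitem{He89} D. Heckerman. A tractable inference algorithm for diagnosing multiple diseases. In \emph{Proceedings of the Fifth Conference on Uncertainty in Artificial Intelligence}, 1989.

\bibitem{TH87} T. Hibi. Distributive lattices, affine semigroup rings and algebras with straightening laws. In \emph{Commutative Algebra and Combinatorics}, Adv. Stud. Pure Math. 11, pages 93--109, 1987.

\bibitem{Ho72} M. Hochster. Rings of invariants of tori, Cohen--Macaulay rings generated by monomials, and polytopes. \emph{Ann. of Math.}, 96:318--337, 1972.

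\bibitem{HS21} B. Hollering and S. Sullivant. Discrete max-linear Bayesian networks. arXiv:2102.03426, 2021.

\bibitem{HF11} J. C. Huang and B. J. Frey. Cumulative distribution networks and the derivative-sum-product algorithm. \emph{J. Mach. Learn. Res.}, 12:301--348, 2011.

\bibitem{KS24} T. Kahle and S. Sullivant. Lattice supported distributions and graphical models. arXiv:2411.03139, 2024.

\bibitem{Ma75} G. Matheron. \emph{Random Sets and Integral Geometry}. Wiley, 1975.

\bibitem{OT11} M. Ogawa and A. Takemura. Markov bases for typical block effect models of two-way contingency tables. arXiv:1112.4310, 2011.

\bibitem{RS12} R. P. Stanley. \emph{Enumerative Combinatorics, Volume 1}. Cambridge University Press, second edition, 2012.

\bibitem{St96} B. Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem{Su07} S. Sullivant. Toric fiber products. \emph{J. Algebra}, 316:560--577, 2007. Numbering as in arXiv:math/0602052.

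\end{thebibliography}
\end{document}
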